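# LISM without Co-diagonalization: Stability under Random Binary Inputs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The LISM architecture of Ma et al. lengthens the memory of a state space model by adding an input-dependent rank-one term to its transition matrix. Its probabilistic stability guarantee assumes that this term is diagonalized simultaneously with the base matrix, and lifting that assumption was proposed as future work. We show that, for independent binary inputs, stability becomes undecidable once the assumption is lifted. This holds for one layer with a scalar input, a base matrix of norm 1/2, and any fixed rational probability $p\in(0,1)$ that the rank-one term is switched on. No algorithm can even distinguish stable models whose memory eventually vanishes exactly from unstable models whose memory grows exponentially. The main step is a new result on matrix products: mortality is undecidable, in a fixed dimension, for two rational matrices whose difference has rank one. If the base matrix may be expanding, we also obtain stable models of fixed dimension whose memory grows on every binary input for a time that exceeds any computable bound in the model's description length. Our results do not cover Gaussian inputs.

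## 1 Introduction

A recurrent sequence model must retain information without letting its hidden state diverge. State space models (SSMs) such as Mamba [1] prevent divergence by contracting the state at every step. The cost of uniform contraction is exponentially decaying memory [2, 3].

Ma, Najarian, Baghdasaryan and Astsatryan [4] relax this design. Their Long-range Integrative State space Model (LISM) adds a rank-one term to the transition, so that some inputs expand the state. They give a sufficient condition for stability under two assumptions: the inputs are Gaussian, and the projection vectors of the rank-one term align with an eigenvector of the base matrix. They then apply the model to token sequences and propose freeing the projection vectors.

How far can the stability analysis follow the model in this direction? With aligned vectors, the growth rate under random tokens has a closed form. For two arbitrary transition matrices, it cannot be approximated by any algorithm [5]. LISM with free vectors appears much closer to the first case. Its input controls a single scalar gain, and the directions in which it reads and writes never change.

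In this work, we prove that this single gain already makes stability undecidable for independent binary inputs. Consequently, every algorithmically checkable sufficient condition for stability in this setting rejects some models that forget each input completely after a finite time. The proof strengthens the undecidability of mortality for pairs of matrices [6, 7] to pairs that differ by rank one. This rank is optimal, since equal matrices form a mortal pair exactly when they are nilpotent.

## 2 Preliminaries

### 2.1 LISM

We use the scalar-input form of LISM with a fixed time interval and a constant input vector:

$$
\mathbf h_t=(\bar{\mathbf A}+x_t^2\,\tilde{\mathbf B}\mathbf W^\top)\mathbf h_{t-1}+\bar{\mathbf B}x_t,\qquad \mathbf h_0=0. \tag{1}
$$

Here $\tilde{\mathbf B},\mathbf W,\bar{\mathbf B}$ are column vectors. Norms are Euclidean unless stated otherwise. *Bernoulli($p$) inputs* are independent, with $\Pr(x_t=1)=p$ and $\Pr(x_t=0)=1-p$, where $0<p<1$.

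### 2.2 Memory and stability

Let $\mathbf S_{a,b}$ be the product of the transition matrices at times $a,\dots,b$, with later times on the left. The memory of [4] is

$$
\mathcal M(t+k,t)=\frac{\mathrm d\mathbf h_{t+k}}{\mathrm dx_t}=\mathbf S_{t+1,t+k}\,\mathcal M(t,t),\qquad \mathcal M(1,1)=\bar{\mathbf B}.
$$

We call the model *stable* if its hidden states are bounded in probability:

$$
\lim_{r\to\infty}\ \sup_t\ \Pr(\|\mathbf h_t\|>r)=0.
$$

It has *finite memory* if, almost surely, for each $t$ we have $\mathcal M(t+k,t)=0$ for all large $k$.

Under co-diagonalization, the transition has eigenvalues $\lambda_1,\dots,\lambda_{H-1},\lambda_H+\gamma x_t^2$ in a fixed basis. For Bernoulli($p$) inputs, the law of large numbers then gives

$$
\|\mathbf S_{1,t}\|^{1/t}\longrightarrow\max\big\{|\lambda_1|,\dots,|\lambda_{H-1}|,\ |\lambda_H|^{1-p}|\lambda_H+\gamma|^p\big\}. \tag{2}
$$

### 2.3 Post's correspondence problem

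An instance of Post's correspondence problem (PCP) is a list of pairs of words $(U_\ell,V_\ell)$ over $\{1,2\}$. A solution is a nonempty sequence $\ell_1,\dots,\ell_\nu$ with $U_{\ell_1}\cdots U_{\ell_\nu}=V_{\ell_1}\cdots V_{\ell_\nu}$. Solvability is undecidable for lists of seven pairs [8]. All instances below have seven pairs.

We use the standard encoding, which goes back to Paterson [9]. Read the two concatenations as base-3 integers $X$ and $Y$. Appending pair $\ell$ acts on $(X-Y,Y,1)^\top$ by an invertible $3\times3$ integer matrix. Rescale it to a rational matrix $\mathbf F_\ell$ whose rows have $\ell^1$ norm at most $1/2$, and set

$$
\xi^0=(0,0,1)^\top,\qquad \xi^\nu=\mathbf F_{\ell_\nu}\cdots\mathbf F_{\ell_1}\xi^0.
$$

A nonempty sequence is a solution exactly when the first coordinate $\xi^\nu_1$ is zero.

## 3 Related Work

Two lines of work are relevant: the stability of random linear recursions, and decision problems for matrix products.

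### 3.1 Stability and memory of linear recursions

Exponential memory decay for stable recurrent models is studied in [2, 3]. The multiplier $\lambda+\gamma x_t^2$ of LISM also drives the GARCH(1,1) process, whose stationarity Nelson [10] characterized. Bougerol and Picard [11] showed that, under irreducibility and logarithmic moment conditions, an i.i.d. affine recursion has a nonanticipative stationary solution exactly when its top Lyapunov exponent is negative. Our question is whether such a criterion can be checked for (1).

### 3.2 Undecidability for matrix products

A set of matrices is *mortal* if some product of its members is zero. Paterson [9] proved mortality undecidable for $3\times3$ integer matrices. Quartz, Shevchenko, De Sterck and Liu [12] recently did so for $2\times2$ matrices, using 5,799 of them. For pairs, Blondel and Tsitsiklis [6] proved undecidability, and Cassaigne, Halava, Harju and Nicolas [7] lowered the dimension to 15.

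The closest work is that of Tsitsiklis and Blondel [5], who deduced from mortality that the Lyapunov exponent of a pair cannot be approximated. We reuse their observation that a nonzero integer product has norm at least one. The reductions to pairs use block constructions that do not produce a rank-one difference, so they do not apply to (1).

For a single feedback loop, Artstein and Weiss [13] characterized when time-varying gains can drive the state to zero, with the gains ranging over all real numbers. Theorem 1 shows that the corresponding question for two prescribed gains is undecidable.

## 4 Limits of the Stability Analysis of LISM

### 4.1 Memory of a delay-line LISM

Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$. Define $\mathbf J$ by

$$
\mathbf J\mathbf e_0=\mathbf e_0,\qquad \mathbf J\mathbf e_j=\mathbf e_{j+1}\quad(1\le j<N),\qquad \mathbf J\mathbf e_N=0.
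$$

Given rational coefficients $c(1),\dots,c(N)$, put

$$
\mathbf b=\mathbf e_0+\mathbf e_1,\quad \mathbf w=(2,c(1),\dots,c(N))^\top,\quad
\mathbf T_0=\mathbf J,\quad \mathbf T_1=\mathbf J+\mathbf b\mathbf w^\top. \tag{3}
$$

Set $c(j)=0$ for $j>N$, including $j=\infty$.

Apply a product of these matrices to $\mathbf e_0$. Call the times $t_1<\dots<t_n$ at which $\mathbf T_1$ is used *events*, and call their consecutive differences *gaps*. Coordinate zero after event $i$ is $s_i$, where

$$
s_0=1,\qquad u_i=2s_{i-1}+\sum_{1\le l<i}c(t_i-t_l)u_l,\qquad s_i=s_{i-1}+u_i. \tag{4}
$$

The other coordinates store the recent increments $u_l$. A *cluster* is a nonempty finite sequence of events whose gaps are at most $N$. Its *gain* is $\Gamma=s_n$.

**Lemma 1.** *For any product $\mathbf S$ of $\mathbf T_0$ and $\mathbf T_1$, the entry $\mathbf e_0^\top\mathbf S\mathbf e_0$ is the product of the gains of its maximal clusters. The pair is mortal if and only if some cluster has gain zero. Reversing a cluster in time preserves its gain.*

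The proof is in Appendix A.

### 4.2 Mortality with a rank-one interaction

**Theorem 1.** *There are an absolute constant $N$ and an algorithm that maps each PCP instance to rational coefficients $c(1),\dots,c(N)$ such that the pair (3) is mortal if and only if the instance is solvable. Hence mortality is undecidable for two rational matrices of a fixed dimension whose difference has rank one.*

We encode a candidate solution in the gaps of a cluster. The coefficients are large, but on such a cluster their contributions to (4) almost cancel. The remainder carries out the multiplication by the matrices $\mathbf F_\ell$, and the gain is a nonzero multiple of $\xi_1^\nu$.

The difficulty is to exclude a zero gain on every other cluster. We show that an input which leaves the encoding eventually destroys the cancellation, after which the newest increment controls the state. We then run the recursion from both ends of the cluster and evaluate the gain where the two runs meet. Appendices B–D give the proof.

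### 4.3 Stability of LISM

**Theorem 2.** *Fix a rational $p\in(0,1)$. There is an algorithm that maps each PCP instance to a model (1) with rational parameters and $\|\bar{\mathbf A}\|=1/2$, whose dimension depends on the instance, such that the following holds under Bernoulli($p$) inputs.*

1. *If the instance is solvable, the model is stable and has finite memory.*
2. *If it is not solvable, the model is not stable, and almost surely $\|\mathcal M(1+k,1)\|\ge e^k$ for all large $k$.*

*In particular, stability of such models is undecidable.*

The proof is in Appendix E. Since $p$ may be arbitrarily small, the theorem applies when the update is expanding only occasionally. It also rules out an approximate replacement for (2): the limit of $\|\mathbf S_{1,t}\|^{1/t}$ is zero in the first case and at least $e$ in the second.

If the base matrix may expand, a fixed dimension suffices and the memory of a stable model can last extremely long.

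**Theorem 3.** *There is a dimension $H$ with the following properties, for every $p\in(0,1)$. Consider the models (1) of dimension $H$ with integer parameters whose two transition matrices, for $x_t\in\{0,1\}$, both have spectral radius at least 2.*

1. *Stability under Bernoulli($p$) inputs is undecidable in this class.*
2. *For every computable $f:\mathbb N\to\mathbb N$, the class contains a stable model, of some bit length $\beta$, such that $\|\mathcal M(1+k,1)\|\ge2^k$ for every binary input and every $k\le f(\beta)$.*

The proof is in Appendix F.

## 5 An Example

Exact cancellation already occurs in dimension two. Take $\bar{\mathbf A}=\operatorname{diag}(2,0)$, $\tilde{\mathbf B}=(1,1)^\top$ and $\mathbf W=(4,-9)^\top$. The two transitions are

$$
\begin{pmatrix}2&0\\0&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}6&-9\\4&-9\end{pmatrix},
$$

with spectral radii 2 and 6. The second maps $(1,0)^\top$ to $(6,4)^\top$ and then to $(0,-12)^\top$. The input word $0110$ therefore has product zero.

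By the first step of Appendix E, this model is stable under Bernoulli inputs, although each of its updates is unstable. Theorem 3 arises because the shortest such word has no computable length bound.

## 6 Conclusion

For binary tokens, freeing the projection vectors of LISM turns the closed form (2) into an undecidable problem. A parameterization whose stability can always be checked must therefore exclude some stable models, including some with finite memory.

Our construction uses exact arithmetic, a very large dimension, a large vector $\mathbf W$ and a non-diagonal base matrix. It makes no claim about trained models. It also needs an input distribution with atoms, so it does not settle decidability for Gaussian inputs. That case, and the smallest dimension for Theorem 1, are left open.

## Appendix A: Proof of Lemma 1 and derivation of two cut identities

We have $\mathbf J^N=\mathbf e_0\mathbf e_0^\top$. A gap larger than $N$ contains this factor, which proves the product formula. A zero product thus requires a cluster of gain zero. Conversely, if $\mathbf S$ is the product for a cluster, then $\mathbf J^N\mathbf S\mathbf J^N=\Gamma\mathbf e_0\mathbf e_0^\top$.

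Now add endpoints $t_0=-\infty$ and $t_{n+1}=+\infty$, and set $g=2+c$ and $u_0=1$. Equation (4) becomes

$$
u_i=\sum_{0\le l<i}g(t_i-t_l)u_l,\qquad u_{n+1}=2\Gamma.
$$

Thus $2\Gamma$ is the total weight of the increasing paths from $0$ to $n+1$, where a step $l\to i$ has weight $g(t_i-t_l)$. This sum is unchanged by time reversal. ∎

We use primes for the recursion run backward. Thus $u'_i$ is the total weight of the paths from $i$ to $n+1$, and $s'_i=\sum_{l\ge i}u'_l$. Write

$$
y_i=\frac{u_i}{s_{i-1}},\qquad q_i=\frac{u_i}{s_i}=\frac{y_i}{1+y_i},\qquad
y'_i=\frac{u'_i}{s'_{i+1}},\qquad q'_i=\frac{u'_i}{s'_i}.
$$

Every path crosses from $\{0,\dots,a\}$ to its complement exactly once, so

$$
2\Gamma=2s_as'_{a+1}+\sum_{1\le i\le a<l\le n}u_i\,c(t_l-t_i)\,u'_l. \tag{5}
$$

Every path either visits $a$ or jumps over it, so

$$
2\Gamma=u_au'_a+2s_{a-1}s'_{a+1}+\sum_{1\le i<a<l\le n}u_i\,c(t_l-t_i)\,u'_l. \tag{6}
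$$

## Appendix B: Derivation of the coefficients

**Scripts.** For $\ell=0,\dots,7$, let $\mathsf B_\ell$ be the block of six symbols $(\ell,1)\cdots(\ell,6)$. A *script* is a string

$$
\ast\ \mathsf B_0\ \mathsf B_{\ell_1}\cdots\mathsf B_{\ell_\nu}\ \#,\qquad \nu\ge1,\quad \ell_1,\dots,\ell_\nu\in\{1,\dots,7\}.
$$

Its blocks carry the vectors $\xi^0,\dots,\xi^\nu$ in order. Assign a number $z_k$ to each position $k$:

- Set $z_0=0$, and $z_1=0$ at the symbol $\ast$.
- A block carrying $\xi$ has the values $\xi_1,-\xi_1,\xi_2,-\xi_2,\xi_3,-\xi_3$.
- The symbol $\#$ has the value $\xi_1^\nu$.

Put $Z_k=z_1+\dots+z_k$. Each block sums to zero and $\|\xi^j\|_\infty\le2^{-j}$, so

$$
|z_k|,\ |Z_k|\le4\cdot2^{-k/6}. \tag{7}
$$

**Labels and gaps.** The *label* $v_k$ of position $k\ge1$ consists of $k\bmod13$ and the symbols at positions $\max(1,k-12),\dots,k$. A label determines which labels may follow it. Number all possible labels $1,\dots,V$; the number $V$ is an absolute constant. For any integer $L\ge13^{V+1}$, define

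$$
d_v=L+13^v,\qquad N=13L-1.
$$

A sum of at most twelve of the $d_v$ is less than $N$ and determines the multiset of its labels, by base-13 expansion. A sum of thirteen exceeds $N$.

An integer is *legal of lag $r$* if it equals $d_{v_{k-r+1}}+\dots+d_{v_k}$ for some script and some $1\le r\le\min(12,k)$. The residues of these labels form a proper cyclic interval modulo 13. A legal integer therefore determines both $r$ and its last label $v_k$. All other positive integers below $N$ are *illegal*.

**Parameters.** We choose, in this order, a large integer $D\ge50$, a large prime $P>D$, and a small rational $\eta>0$. Write

$$
\theta=1/P,\qquad \mu=1-\theta,\qquad \Lambda=(2+\theta)/\theta=2P+1.
$$

We require $\mu\ge2^{-1/6}$ and $\eta\le\theta^2$. Constants in $O(\cdot)$ depend only on the instance and $D$.

The further requirements below amount to finitely many inequalities with computable constants, so the parameters can be computed. None of these inequalities involves $L$.

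Using weights $\alpha_r(v)$ supplied by Lemma 2, define

$$
c(j)=\begin{cases}
\Lambda\mu^r\alpha_r(v)&\text{if $j$ is legal of lag $r$ with last label $v$},\\
\Lambda(D+3)&\text{if $j$ is illegal},\\
-3-\tfrac32\theta&\text{if }j=N.
\end{cases} \tag{8}
$$

The *cluster of a script* has gaps $N,d_{v_1},d_{v_2},\dots$. Position $k$ of the script corresponds to event $k+2$.

**Lemma 2.** *The weights can be chosen rational and independent of $L$, with*

$$
\alpha_1(v_1)=1,\qquad \alpha_1(v)=-D\quad(v\ne v_1),\qquad 3\le\alpha_r(v)\le D+2\quad(r\ge2),
$$

*so that the cluster of every script satisfies*

$$
u_{k+2}=3\mu\,(-\theta_k\mu^{k-1}+\eta z_k),\qquad k\ge0. \tag{9}
$$

*Here $\theta_k=1$ at the symbol $\#$ and $\theta_k=\theta$ elsewhere. The gain of this cluster is $3\mu\eta\,\xi_1^\nu$.*

*Proof.* The first gap gives $u_1=2$, $s_1=3$, $u_2=-3\theta$ and $s_2=3\mu$. This is (9) for $k=0$.

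Summing (9) gives $s_{k+2}=3\mu(\mu^k+\eta Z_k)$ before the last position, and gives the stated gain at the last position. Substitution in (4) shows that (9) propagates to position $k\ge1$ precisely when

$$
\mu^{k-1}\Big((2+\theta)\sum_r\alpha_r-2-\theta_k\Big)
=\eta\Big(\Lambda\sum_r\mu^r\alpha_rz_{k-r}+2Z_{k-1}-z_k\Big), \tag{10}
$$

where $\alpha_r=\alpha_r(v_k)$ and $1\le r\le\min(12,k)$.

For $k=1$, the choice $\alpha_1=1$ satisfies (10).

For $2\le k\le13$, the label contains the whole prefix and determines all the data in (10). Also $\theta_k=\theta$. Set $\alpha_1=-D$ and $\alpha_r=4$ for $r\ge3$, and solve for $\alpha_2$. As $\eta\to0$, the solution tends to a number in $[D-39,D+1]$. It therefore lies in $[3,D+2]$ for small $\eta$.

For $k\ge14$, let $\xi$ be the vector carried by the block preceding the block of position $k-1$. Since the $\mathbf F_\ell$ are invertible, the label determines rational linear forms with

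$$
z_{k-r}=\zeta_r(\xi)\quad(1\le r\le12),\qquad z_k-2Z_{k-1}=\zeta(\xi).
$$

The six signed coordinate forms occur among $\zeta_2,\dots,\zeta_{12}$. The form $\zeta_1$ is a signed row of some $\mathbf F_\ell$, so $\|\zeta_1\|_1\le1/2$.

Set $\alpha_1=-D$ and $\alpha_r=D\beta_r$ for $r\ge2$. Both sides of (10) vanish for every $\xi$ if

$$
\sum_{r=2}^{12}\beta_r=1+\frac{2+\theta_k}{D(2+\theta)},\qquad
\sum_{r=2}^{12}\mu^r\beta_r\zeta_r=\mu\zeta_1+\frac{\zeta}{D\Lambda}.
$$

In the limit $1/D,\theta\to0$, this system reads $\sum\beta_r=1$ and $\sum\beta_r\zeta_r=\zeta_1$. It has full row rank four. It also has a solution with every $\beta_r>0$, because $\zeta_1$ lies in the interior of the convex hull of the signed coordinate forms.

Hence, for all large $D$ and small $\theta$, the system has a rational solution bounded below by a fixed positive number. For large $D$ this gives $\alpha_r\ge3$. The first equation gives $\alpha_r\le D+2$. ∎

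Let $\alpha(j)$ be the weight used for $j$ in (8), with $\alpha(j)=D+3$ for illegal $j$ and $\alpha(j)=0$ for $j\ge N$. Then

$$
c(j)=\frac2\theta\big(\alpha(j)+O(\theta)\big),\qquad |c(j)|\ge\frac{1.9}{\theta}\quad(j<N). \tag{11}
$$

Call event $i\ge2$ of a cluster *scripted* if the first gap is $N$ and the next $i-2$ gaps follow a proper, possibly empty, prefix of a script. By (7) and (9), a scripted event has $s_i,s_{i-1}\ne0$ and

$$
y_i=-\theta+O(\eta),\qquad
\frac{u_l}{s_i}=-\theta+O(\theta^2)\quad\text{for }\max(2,i-13)\le l\le i. \tag{12}
$$

The event that completes a script has $y=-1+O(\eta)$. These estimates are uniform in the length of the script.

## Appendix C: Derivation of the behavior outside the encoding

We first study gaps of length $N$. Put $\delta=\frac32\theta$. If $t_{i+1}-t_i=N$, then (4) gives

$$
u_{i+1}=2s_{i-1}-(1+\delta)u_i,\qquad
y_{i+1}=\phi(y_i):=-(1+\delta)+\frac{3+\delta}{1+y_i}. \tag{13}
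$$

Let $Y_1=2$ and $Y_{m+1}=\phi(Y_m)$. These are the ratios in a cluster all of whose gaps equal $N$.

**Lemma 3.**

1. *If all gaps of a cluster equal $N$, except for at most one gap of the form $d_v$, then its gain is nonzero.*
2. *Every $Y_m$ is finite and different from $-1$. We have $Y_2=-\theta$, $Y_3>2$ and $Y_4=-2\theta+O(\theta^2)$. For every $m\ge3$, either $Y_m\ge Y_3$ or $Y_m\le Y_4$.*
3. *There is an $m_0$ with $Y_{m_0}<-1$.*

*Proof.* (1) A single event has gain 3. Suppose there are $n\ge2$ events, and use the path sum of Appendix A. Both $g(N)=-1-\delta$ and $g(d_v)=2+\Lambda\mu\alpha_1(v)$ have $P$-adic valuation $-1$. A step that skips an event or touches an endpoint has weight 2. The path through all events therefore has valuation $-(n-1)$, and every other path has larger valuation. The sum is nonzero.

(2) By part 1, no $s_m$ vanishes when all gaps equal $N$. This gives the first assertion, and the three values follow from (13).

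The map $\phi$ is decreasing on $(-1,\infty)$. It sends $[Y_3,\infty)$ into $(-\infty,Y_4]$, and sends $(-1,Y_4]$ into $[Y_3,\infty)$ because $Y_4<Y_2$. It also maps $(-\infty,-1)$ into itself. The last assertion follows by induction.

(3) In this cluster, $s_{m+1}=-\delta s_m+(3+\delta)s_{m-1}$. The characteristic roots have opposite signs, and the negative root has larger modulus. Since $s_1/s_0=3$ is not a root, $1+Y_m=s_m/s_{m-1}$ converges to the negative root. ∎

The next lemma shows that a wrong short gap destroys the cancellation.

**Lemma 4.** *Suppose event $i$ is scripted and the next gap $j<N$ neither extends nor completes its script prefix. Then $y_{i+1}\le-3$, unless $i=2$ and $y_{i+1}\ge5$.*

*Proof.* Put $\sigma=\sum_{2\le l\le i}\alpha(t_{i+1}-t_l)$. At most thirteen earlier events lie within distance $N$ of $t_{i+1}$, and event 1 does not. By (4), (11) and (12),

$$
y_{i+1}=2-2\sigma+O(\theta).
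$$

It suffices to show that $\sigma\ge3$, or that $i=2$ and $\sigma=-D$.

The differences in this sum are spaced more than $L$ apart. At most one of them has the form $d_v$, and only such a difference can have negative weight, namely $-D$. Hence one illegal difference forces $\sigma\ge3$. If $j$ is legal of lag at least two, no difference has the form $d_v$, and again $\sigma\ge3$.

It remains to consider $j=d_v$. If $i=2$, then $v\ne v_1$ and $\sigma=-D$. Otherwise let $v'$ be the last label of the prefix. We are done if $d_{v'}+d_v$ is illegal.

If it is legal, then $v$ and $v'$ are consecutive in some script. By hypothesis $v$ cannot follow $v'$, so it precedes $v'$. Thus $v'\ne v_1$, and our prefix has a previous label $v''$. The labels $v$ and $v''$ have the same residue modulo 13, so $d_{v''}+d_{v'}+d_v$ is illegal. ∎

**Cold events.** An event is *cold of order $m$* in the following cases:

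- it is the first event, and $m=1$;
- it is scripted, and $m=2$;
- it follows a scripted event by $m-2$ gaps equal to $N$, where $3\le m<m_0$.

By (12) and (13), its ratio $y_i$ tends to $Y_m$ as $\eta\to0$, uniformly over all cold events. There are finitely many orders. Lemma 3 therefore lets us choose $\eta$ so that every cold event satisfies $s_i,s_{i-1}\ne0$ and

$$
\big(y_i<0\ \text{ or }\ y_i\ge1.9\big),\qquad
\big(q_i\le-0.9\,\theta\ \text{ or }\ q_i\ge0.6\big), \tag{14}
$$

and so that $|q_i|\ge1.9\,\theta$ when $m\ne2$.

**Hot events.** Let $\mathcal R=(-\infty,-\frac12]\cup[5,\infty)\cup\{\infty\}$. Event $i$ is *hot* if

$$
u_i\ne0,\qquad y_i\in\mathcal R,\qquad
\sum_{l<i:\ t_i-t_l<N}|u_l|\le\theta^{2/3}|u_i|. \tag{15}
$$

Note that $y\in\mathcal R$ means $-2\le1/y\le1/5$. An event may be both hot and cold.

**Lemma 5.** *Every event of a cluster is hot or cold. If event $i<n$ is hot, then event $i+1$ is hot. In that case, a gap $N$ gives $|u_{i+1}|\ge\frac35|u_i|$, and a smaller gap gives $|u_{i+1}|\ge P|u_i|$ and $|y_{i+1}|\ge5$.*

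*Proof.* Event 1 is cold. We consider the step from event $i$ across a gap $j$.

*Event $i$ is hot and $j<N$.* We have $|s_i|\le3|u_i|$. Equations (4), (11) and (15) give

$$
|u_{i+1}|\ge\big(1.9/\theta-O(\theta^{-1/3})\big)|u_i|\ge|u_i|/\theta.
$$

Thus $|y_{i+1}|\ge1/(3\theta)\ge5$. The new sum in (15) is at most $2|u_i|\le2\theta|u_{i+1}|$.

*Event $i$ is hot and $j=N$.* By (13), $u_{i+1}/u_i=2/y_i-1-\delta\le-3/5$. The new sum in (15) is empty. Moreover $\phi(\mathcal R)\subseteq\mathcal R$: values below $-1$ and $\infty$ map below $-1$, the interval $[-1,-\frac12]$ maps into $[5,\infty]$, and $[5,\infty)$ maps below $-\frac12$.

*Event $i$ is cold and $j=N$.* The next event is cold, unless its order would be $m_0$. In that case its ratio is close to $Y_{m_0}<-1$, so it is hot.

*Event $i$ is cold of order $m\ne2$ and $j<N$.* Only event $i$ contributes to the sum in (4), so

$$
y_{i+1}=2+c(j)q_i,\qquad |c(j)q_i|\ge3.6.
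$$

Hence $y_{i+1}\in\mathcal R$. Also $|u_{i+1}|\ge(1-2/3.6)\,|c(j)u_i|$, which gives the last condition of (15).

*Event $i$ is scripted and $j<N$.* If the next event is scripted, it is cold. Otherwise it completes the script or falls under Lemma 4, and $y_{i+1}\in\mathcal R$. By (12), the sum in (15) is $O(\theta)|s_i|=O(\theta)|u_{i+1}|$. The next event is hot. ∎

## Appendix D: Proof of Theorem 1

We prove the following claim for every $L\ge13^{V+1}$:

> A cluster has gain zero if and only if it or its reversal is the cluster of a script that encodes a solution.

Theorem 1 then follows from Lemma 1 by taking $L=13^{V+1}$. The "if" direction follows from Lemmas 1 and 2.

For the converse, apply Lemma 5 both to the cluster and to its reversal. Let $a$ be the last event that is cold in the forward direction. If $a=n$, then $\Gamma=s_n\ne0$. Otherwise event $a+1$ is hot in the forward direction.

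Suppose that event $a+1$ is also hot in the backward direction. By (6), (11) and (15),

$$
2\Gamma=u_{a+1}u'_{a+1}\Big(1+\frac{2}{y_{a+1}y'_{a+1}}+O(\theta^{1/3})\Big).
$$

Both reciprocal ratios lie in $[-2,1/5]$, so their product is at least $-2/5$. The bracket is at least $1/5-O(\theta^{1/3})>0$, and $\Gamma\ne0$.

We may therefore assume that event $a$ is cold forward, of order $m$, and that event $a+1$ is cold backward, of order $m'$. From here on we use only these two facts, so the situation is symmetric under reversal. Put $j=t_{a+1}-t_a$.

Call a cold event *bare* if, in its own direction, it comes first or is preceded by a gap $N$. A cold event that is not bare is scripted and has index at least three in its own direction. The following cases are exhaustive.

**Case 1: $j=N$, or both events are bare.** Only one term of the sum in (5) remains:

$$
2\Gamma=s_as'_{a+1}\big(2+c(j)q_aq'_{a+1}\big).
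$$

Suppose first that $j=N$ or $j=d_v$. Then $c(j)$ takes one of three values, none of which depends on $\eta$. As $\eta\to0$, the bracket tends to its value for the cluster with $m-1$ gaps $N$, then the gap $j$, then $m'-1$ gaps $N$. This value is nonzero by Lemma 3(1). There are finitely many such limits, so the bracket is nonzero for small $\eta$.

For every other $j$, we have $\alpha(j)\ge3$ and hence $c(j)\ge5/\theta$. By (14), the product $c(j)q_aq'_{a+1}$ is either positive or at most $-2.7$. The bracket is again nonzero.

**Case 2: $j<N$, and both events are scripted.** The sum in (5) has at most $13^2$ nonzero terms. By (11) and (12), each is $O(\theta)|s_as'_{a+1}|$. Therefore

$$
2\Gamma=s_as'_{a+1}\big(2+O(\theta)\big)\ne0.
$$

**Case 3: $j<N$, one event is not bare, and the other is not scripted.** After reversing the cluster if necessary, event $a\ge3$ is scripted and $m'\ne2$. Event $a+1$ is then last or is followed by a gap $N$. Applying (6) at that event gives

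$$
2\Gamma=s_as'_{a+2}\big(2+y_{a+1}y'_{a+1}\big),
$$

where the prefactor is nonzero. There are three possibilities for the gap $j$.

- *It leaves the script.* Lemma 4 gives $y_{a+1}\le-3$. By (14), the bracket exceeds 2 or is at most $-3.7$.
- *It extends the prefix without completing it.* As $\eta\to0$, the bracket tends to $2+Y_2Y_{m'}$. By (6), this is the corresponding bracket at event 2 of the cluster with $m'$ gaps $N$. It is nonzero by Lemma 3(1).
- *It completes the script.* The bracket tends to $2-Y_{m'}$. By Lemma 3(2), this is nonzero unless $m'=1$.

Again there are finitely many limits. For small $\eta$, a zero gain is therefore possible only when $j$ completes the script and $m'=1$. The cluster is then exactly the cluster of a script. By Lemma 2, its gain vanishes only if the script encodes a solution. ∎

## Appendix E: Proof of Theorem 2

Use the coefficients of Appendix B with $P\ge e^{4/p}$, and leave $L$ to be chosen. Set

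$$
\bar{\mathbf A}=\tfrac12\mathbf J,\qquad \tilde{\mathbf B}=\mathbf b,\qquad
\mathbf W=\tfrac12\mathbf w,\qquad \bar{\mathbf B}=\mathbf e_0.
$$

The transitions are $\frac12\mathbf T_0$ and $\frac12\mathbf T_1$, and $\|\bar{\mathbf A}\|=1/2$.

**A mortal pair gives a stable model.** Suppose that a word of length $\ell$ has product zero. Each disjoint block of $\ell$ inputs equals this word with some probability $p_0>0$, independently of the other blocks. The word occurs infinitely often almost surely, which gives finite memory.

For $t\ge k\ell$, the word occurs among the last $k\ell$ inputs with probability at least $1-(1-p_0)^k$. On this event, $\mathbf h_t$ depends only on those inputs. It then lies in a finite set that does not depend on $t$. The states with $t<k\ell$ also take finitely many values. Letting $k\to\infty$ proves stability, and part 1 follows from Appendix D.

**Expected gain for an unsolvable instance.** Now every cluster has nonzero gain. The set of coefficient values does not depend on $L$. Let $Q$ be a common denominator of these values. By (4), a cluster with $n$ events has $Q^n\Gamma\in\mathbb Z$, so

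$$
\log|\Gamma|\ge-n\log Q. \tag{16}
$$

Let $n_N$ count the gaps of the cluster that equal $N$. Call the cluster *exceptional* if its first or last gap equals $N$.

In a non-exceptional cluster with $n\ge2$, event 2 is hot and $|u_2|=|6+2c(t_2-t_1)|\ge2P$. Lemma 5 bounds each subsequent increment from below. It also gives $|s_n|\ge|u_n|/2$, since $|y_n|\ge5$; for $n=2$ this follows directly from $s_1=3$. Consequently,

$$
\log|\Gamma|\ge(n-1)\log P-n_N\log(2P). \tag{17}
$$

This bound also holds for $n=1$.

Under Bernoulli inputs, the gaps are independent and geometric. A gap exceeds $N$ with probability $\pi=(1-p)^N$ and equals $N$ with probability $\pi p/(1-p)$. The maximal clusters are i.i.d., their law is invariant under reversal, and

$$
\mathbb En=\frac1\pi,\qquad \mathbb En_N=\frac p{1-p},\qquad
\mathbb E[n;\text{ exceptional}]\le2\,\frac{\pi p}{1-p}\Big(1+\frac1\pi\Big)\le\frac{4p}{1-p}.
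$$

The variable $\log|\Gamma|$ is integrable, since its absolute value is at most a constant times $n$. Combining (16) and (17) gives

$$
\mathbb E\log|\Gamma|\ge\frac{\log P}{\pi}-C,\qquad
C=\log P+\frac p{1-p}\big(\log(2P)+4\log(PQ)\big).
$$

The constant $C$ does not depend on $L$. Choose $L$ so large that $\pi C\le1$.

**Growth of the memory.** Let $\tau_k$ be the time $N$ steps after the last event of the $k$-th maximal cluster, and let $\Gamma_k$ be that cluster's gain. Then

$$
\mathbf S_{1,\tau_k}\mathbf e_0=2^{-\tau_k}\,\Gamma_1\cdots\Gamma_k\,\mathbf e_0.
$$

The law of large numbers gives $\tau_k/k\to1/(p\pi)$ and

$$
\lim_{k\to\infty}\frac{\log\|\mathbf S_{1,\tau_k}\mathbf e_0\|}{\tau_k}
=p\pi\,\mathbb E\log|\Gamma|-\log2\ \ge\ 4-1-\log2\ >\ 2
$$

almost surely.

The transition norms are bounded and $\tau_k-\tau_{k-1}=o(k)$. Comparing any time $t$ with the next $\tau_k$ therefore gives $\liminf_t t^{-1}\log\|\mathbf S_{1,t}\mathbf e_0\|>2$. Since $\mathcal M(1+k,1)=\mathbf S_{2,k+1}\mathbf e_0$, shifting the inputs by one step proves the memory bound.

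**Instability.** Given $x_2,\dots,x_t$, the two possible values of $\mathbf h_t$ differ by $\mathcal M(t,1)$. With conditional probability at least $\min(p,1-p)$, we thus have $\|\mathbf h_t\|\ge\|\mathcal M(t,1)\|/2$. The right side tends to infinity almost surely, so the model is not stable. ∎

## Appendix F: Proof of Theorem 3

Use the fixed $N$ of Theorem 1 and put $H=N+1$. With $Q$ a common denominator of the coefficients, set

$$
\bar{\mathbf A}=2Q\mathbf J,\qquad \tilde{\mathbf B}=\mathbf b,\qquad
\mathbf W=2Q\mathbf w,\qquad \bar{\mathbf B}=\mathbf e_0.
$$

The first transition has the eigenvalue $2Q$. Since $\det\mathbf T_1=\pm c(N)\ne0$, the integer matrix $Q\mathbf T_1$ has spectral radius at least one. Both transitions therefore have spectral radius at least two.

On every binary input, $\mathcal M(1+k,1)\in2^k\mathbb Z^H$. It is thus zero or has norm at least $2^k$.

If the PCP instance is unsolvable, Lemma 1 and Theorem 1 show that this vector is never zero. The last step of Appendix E then shows that the model is not stable. If the instance is solvable, the first step of Appendix E shows that the model is stable. This proves part 1.

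Suppose part 2 fails for some computable $f$. Then the model of every solvable instance has $\mathcal M(1+k,1)=0$ for some binary input and some $k\le f(\beta)$. This never happens for an unsolvable instance. A finite search over these inputs would decide PCP, contradicting [8]. ∎
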